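# The Relative Generalization Performance of Learning Machines Based on One Phi-mixing Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou and Li bounded the rate of uniform convergence of empirical risks for φ-mixing sequences. Their bound deteriorates when the mixing coefficients decay slowly. We show that the fast, relative bounds known for i.i.d. samples need no rate of mixing at all. If φ(k) < 1/2 for a single k, then for every class of bounded nonnegative losses the expected risk is controlled by the empirical risk and the local Rademacher complexity of n/k independent observations. No logarithmic factor is lost and no entropy condition is imposed. We deduce a bound on the sample error, show that the threshold 1/2 is optimal, and compare the results with earlier work.

## 1. Introduction

A learning machine generalizes well if a small empirical risk $R_{\rm emp}(f)$ guarantees a small expected risk $R(f)$. For $n$ i.i.d. observations the difference of the two is typically of order $n^{-1/2}$, but Vapnik's relative bounds [1] give faster rates when the risk is small. Bartlett, Bousquet and Mendelson [2] obtained such bounds for arbitrary classes of losses with values in $[0,M]$. With probability $1-e^{-t}$, every $f$ in the class satisfies
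$$(1-\eta)R(f)\le R_{\rm emp}(f)+C_\eta\,(r_n+Mt/n),\tag{1}$$
where $r_n$ is the fixed point of the local Rademacher complexity.

For dependent observations less is known. Nobel and Dembo [3] transferred the qualitative uniform law of large numbers to β-mixing sequences. The quantitative bounds of Yu [4] and of Mohri and Rostamizadeh [5] divide the sample size by a block length that grows with $n$. The same happens in the covering number bound of Zou and Li [6, Theorem 2] for φ-mixing sequences. Samson's inequalities [7] lead to fast rates [8, 9], but involve the norm of a dependency matrix, which is controlled by $\sum_j\sqrt{\phi(j)}$. Rates matching the i.i.d. case are also known for the square loss after a burn-in period [9, 10], and under joint conditions on bracketing entropy and mixing rate [11].

In this paper we prove (1), with $\lfloor n/k\rfloor$ in place of $n$ in the remainder, for every class and every stationary sequence with $\phi(k)<1/2$. Every φ-mixing sequence has such a $k$, and $k$ does not depend on $n$, on the accuracy or on the class. The proof has two new steps. Random thinning makes the future almost absolutely continuous given the past. After thinning, most of the sample can be embedded in an i.i.d. sample of comparable size, and the discarded part carries little of the mass of any given nonnegative function.

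Section 2 collects notation and tools. Section 3 proves the uniform bound, and Section 4 treats the sample error. Section 5 contains comparisons and examples showing sharpness.

## 2. Preliminaries

Let $Z=(Z_i)_{i\ge1}$ be a strictly stationary sequence with marginal distribution $P$.

**Definition 1.** The φ-mixing coefficients of $Z$ are
$$\phi(k)=\sup|\mathbb P(B\mid A)-\mathbb P(B)|,$$
where the supremum is over $l\ge1$, $A\in\sigma(Z_1,\dots,Z_l)$ with $\mathbb P(A)>0$, and $B\in\sigma(Z_i:i\ge l+k)$. We call a stationary sequence *δ-regular* if $\phi(1)\le\delta$.

Throughout we assume only that
$$\phi(k)\le\delta<\tfrac12\quad\text{for some }k\le n,\qquad\text{and we put } m=\lfloor n/k\rfloor .\tag{2}$$

Let $Q$ be a countable set of measurable loss functions with values in $[0,M]$. Write $R(f)=Pf=\int f\,dP$ and $R_{\rm emp}(f)=\frac1n\sum_{i\le n}f(Z_i)$. Let $W_i$ be i.i.d. with law $P$, and let $\sigma_i$ be independent random signs. The Rademacher complexity of a class $F$ is
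$$\mathcal R_j(F)=\mathbb E\sup_{f\in F}\Big|\frac1j\sum_{i\le j}\sigma_if(W_i)\Big|,\qquad \mathcal R_j(\emptyset)=0.$$
Recall that $\mathcal R_j$ is nonincreasing in $j$, while $j\mathcal R_j$ is nondecreasing and subadditive.

We always take $0<\eta\le1/2$ and $t\ge1$. The letters $c,C$ denote positive constants depending only on $\delta$, and $K$ denotes a quantity of the form $\eta^{-C}$. All three may change from line to line.

In Lemmas 1–6 the variables take finitely many values, each with positive probability. Section 3 explains why this suffices. We often use the fact that consecutive blocks of equal length of a δ-regular sequence again form a δ-regular sequence.

The first lemma is a classical restarting argument; see Peligrad [12] for its use under φ-mixing.

**Lemma 1.** *Let $X$ be δ-regular and $|g|\le1$. Put $U_s=\max_{j\le\ell}|\sum_{i=s+1}^{s+j}g(X_i)|$. If $\mathbb P(U_0>y)\le1/4$, then for every $s\ge0$,*
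$$\mathbb E\big[e^{cU_s/(y+1)}\mid X_1,\dots,X_s\big]\le2 .$$

*Proof.* Given any past, the partial sums leave $[-y,y]$ within $\ell$ steps with probability at most $1/4+\delta\le3/4$. Restart the sums at each exit. Every completed run changes the sum by at most $y+1$. Hence $U_s>j(y+1)$ has conditional probability at most $(3/4)^j$. □

**Lemma 2.** *Let $X$ be δ-regular with marginal $P$, let $0\le g\le1$ and $\ell Pg\le2$, and let $Y_j$ be the sum of $g$ over the $j$-th block of length $\ell$. Let $0<x\le1$. With probability at least $1-e^{-t}$, for all $J\subset\{1,\dots,N\}$,*
$$\sum_{j\in J}Y_j\le C\big(|J|\log(1/x)+xN+t\big).\tag{3}$$
*In particular, for every $n$, with probability at least $1-e^{-t}$,*
$$\sum_{i\le n}g(X_i)\le C(nPg+t).\tag{4}$$

*Proof.* Lemma 1 applies with $y=8$, so $e^{cY_j}$ has conditional mean at most 2. Therefore
$$\mathbb E\sum_Jx^{|J|}e^{c\sum_{j\in J}Y_j}=\mathbb E\prod_{j\le N}(1+xe^{cY_j})\le e^{2xN}.$$
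Markov's inequality gives (3). For (4) we may assume $Pg>0$, and we take $x=1$, $\ell=\lceil1/Pg\rceil$ and $N=\lceil n/\ell\rceil$. □

The next lemma is a form of the coupling used in smoothed analysis by Haghtalab, Roughgarden and Shetty [13].

**Lemma 3.** *Let $\pi$ be a probability on a finite set $\mathcal V$, and let $\Lambda\ge1$. Let $V_1,\dots,V_N$ be adapted variables in $\mathcal V\cup\{*\}$ with $\mathbb P(V_j=v\mid\text{past})\le\Lambda\pi(v)$ for $v\in\mathcal V$. They can be coupled with an i.i.d. sequence of law $\pi$ so that, with probability at least $1-e^{-N}$, the $V_j\ne *$ form a subsequence of its first $\lceil16\Lambda N\rceil$ terms.*

*Proof.* At step $j$ put $\lambda(v)=\mathbb P(V_j=v\mid\text{past})$ and $\lambda'=\lambda+(1-\lambda(\mathcal V))\pi\le2\Lambda\pi$. Go through the unused i.i.d. terms, accepting a term $w$ with probability $\lambda'(w)/(2\Lambda\pi(w))$. The first accepted term $w$ has law $\lambda'$. Set $V_j=w$ with probability $\lambda(w)/\lambda'(w)$, and $V_j=*$ otherwise. Generate any other information revealed at step $j$ with fresh randomness.

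Each trial succeeds with conditional probability exactly $1/(2\Lambda)$. A binomial variable of mean at least $8N$ is smaller than $N$ with probability at most $e^{-N}$. □

We also need the decomposition theorem of Bednorz and Martynek, conjectured by Talagrand.

**Lemma 4** ([14, Theorem 2]). *Let $F$ be a finite class and $N\ge1$. One can write each $f\in F$ as $f_1+f_2$, and find sets of functions $T_j$ with $|T_j|\le2^{2^j}$, such that*
$$\sup_{f\in F}\sum_{j\ge0}2^j\min_{g\in T_j}\|f_1-g\|_\infty+\mathbb E\sup_{f\in F}\sum_{i\le N}|f_2(W_i)|\le C\big(N\mathcal R_N(F)+1\big).$$

The first term is bounded by the $\gamma_1$ functional in [14]. That theorem is stated for a Poisson sample, and we apply it to $F\cup\{0\}$ with intensity $NP$. By subadditivity, the Poissonized Rademacher sum has expected supremum at most $2N\mathcal R_N(F)$. The Poisson sample has at least $N$ points with probability at least $1/2$. This gives the form above.

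## 3. The Bounds of Relative Uniform Convergence

Our aim is to bound $\sup_{f\in Q}\{(1-\eta)R(f)-R_{\rm emp}(f)\}$. We measure the size of $Q$ as in the i.i.d. theory. Put $Q_s=\{f\in Q:R(f)\le s\}$ and
$$r_m=\inf\{r>0:\ \mathcal R_m(Q_s)\le\sqrt{rs}\ \text{ for all }s\ge r\}.$$
This number depends only on $Q$, $P$ and $m$. It is at most $\mathcal R_m(Q)$, and at most the fixed point of any sub-root majorant of $s\mapsto\mathcal R_m(Q_s)$ in the sense of [2].

In the proofs of Theorem 1 and Lemma 7 we make the following reductions.

* We take $M=1$, by scaling.
* We take $Q$ and the state space finite. To justify this, exhaust $Q$ by finite subclasses, round their members to a fine grid, and replace $Z_i$ by the vector of rounded values. This does not increase $\phi$. Then let the mesh tend to zero.
* We take $k=1$. Indeed, each statement says that a convex function $G$ of the empirical measure exceeds $A+Kt/m$ with probability at most $e^{-t}$, where $A=0$ or $A=K\mathcal R_m(Q)$. The $k$ subsequences $Z_j,Z_{j+k},\dots$ are δ-regular and have at least $m$ terms in the sample. For each of them the case $k=1$ gives $\mathbb E\exp(m(G-A)_+/2K)\le C$. By convexity the same holds for the whole sample, and Markov's inequality concludes.

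It is also enough to obtain $C\eta$ in place of $\eta$ for small $\eta$, and $Ce^{-t}$ in place of $e^{-t}$.

We begin with a single function. Exponential convergence without a mixing rate goes back to Schonmann [15]. We need a version that scales correctly with $R(f)$.

**Theorem 1.** *Assume (2). For each $f$ with values in $[0,M]$, with probability at least $1-e^{-t}$,*
$$|R(f)-R_{\rm emp}(f)|\le\eta R(f)+KMt/m .$$

*Proof.* Let $p=Pf>0$ and $S_j=\sum_{i\le j}(f(Z_i)-p)$.

For two adjacent blocks, let $T$ be the conditional expectation operator from functions of the second to functions of the first. It multiplies oscillations by at most $2\delta$, and its adjoint does not increase them. So the eigenvalues of $T^*T$ on centred functions are at most $2\delta$. Functions of adjacent blocks therefore have correlation at most $\rho=\sqrt{2\delta}<1$.

Let $v_i=\max\{\operatorname{Var}S_j:j\le2^i\lceil1/p\rceil\}$. Lemma 1 gives $v_0\le C$, and splitting a sum in two gives $v_{i+1}\le(2+2\rho)v_i$. Put $\beta=\frac12\log_2(2+2\rho)<1$ and $\ell=\lceil n/t\rceil$. Then
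$$v:=\max_{j\le\ell}\|S_j\|_2\le C(1+\ell p)^\beta\le\eta\ell p+K .$$

Let $\tau$ be the first $j$ with $|S_j|>8v$. Given $\tau=j\le\ell$, the event $|S_\ell-S_j|\le4v$ has probability at least $15/16-\delta\ge7/16$. Thus
$$\tfrac7{16}\mathbb P(\tau\le\ell)\le\mathbb P(|S_\ell|>4v)\le\tfrac1{16},$$
and Lemma 1 applies to $f-p$ with $y=8v$. At most $\lceil t\rceil$ blocks of length $\ell$ cover the sample, so $\mathbb E\exp(c|S_n|/(8v+1))\le2^{\lceil t\rceil}$. With probability at least $1-e^{-t}$ we get $|S_n|\le Ct(v+1)\le C\eta np+Kt$. □

For a δ-regular sequence, a very rare future event can have conditional probability as large as $\delta$. Random thinning nearly removes this possibility. The stopping time argument below is modelled on the reverse Hölder inequality for $A_\infty$ weights [16].

**Lemma 5.** *Let $Z$ be δ-regular. Let $\xi_i$ be i.i.d. Bernoulli variables of mean $q\in(0,1/2]$, independent of $Z$, and let $X_1,X_2,\dots$ list the $Z_i$ with $\xi_i=1$. Then $X$ is δ-regular with marginal $P$. Moreover, there is $\alpha=\alpha(\delta)\in(0,1)$ such that, for every $l$ and every event $A$ determined by finitely many of $X_{l+1},X_{l+2},\dots$,*
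$$\mathbb P(A\mid X_1,\dots,X_l)\le C\big(\mathbb P(A)^\alpha+q\big).\tag{5}$$

*Proof.* Let $\mu$ be the law of $(Z_i,\xi_i)_{i\ge1}$. Condition on the entire history up to the $l$-th retained index, and let $\nu$ be the law of the subsequent pairs, renumbered from 1. Then $\nu\ll\mu$, and $\nu$ is within $\delta$ of $\mu$ in total variation. The average of $\nu$ over histories is $\mu$, because the retained indices are independent of $Z$. This proves the first assertion.

Put $O_i=Z_i$ if $\xi_i=1$, and $O_i=*$ otherwise. By approximation, it suffices to bound $\nu(A)$ in terms of $\mu(A)$ when $A$ is determined by $O_1,\dots,O_N$. Define
$$V_u=\mu(A\mid O_1,\dots,O_u),\qquad\mathcal H_u=\sigma(Z_i,\xi_i:i\le u).$$
We shall use the following fact.

(∗) The law of $(Z_i,\xi_i)_{i>u}$ under $\nu$ given $\mathcal H_u$, and its law under $\mu$ given $O_1,\dots,O_u$, are within $2\delta$ of each other. Indeed, both are within $\delta$ of $\mu$.

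Let $\kappa=1/2-\delta$, so that $2\delta+\kappa=1-\kappa$, and let $\alpha=\kappa^4/4$. We prove by downward induction on $u$ that
$$\nu(A\mid\mathcal H_u)\le(V_u/\kappa)^\alpha+2q/\kappa^3.\tag{6}$$
The case $u=0$ gives (5). Inequality (6) is clear if $V_u=0$ or $V_u\ge\kappa$, and this covers $u=N$.

Fix a history with $V_u=\theta\in(0,\kappa)$. Let $\tau$ be the first $v\in(u,N]$ with $V_v>\theta/\kappa$, or $\infty$ if there is none. Then $A\subset\{\tau\le N\}$. Doob's inequality and (∗) give
$$\nu(\tau\le N\mid\mathcal H_u)\le1-\kappa.$$

We next bound the overshoot. For $2\le x\le1/q$ let $E_x=\{\tau\le N,\ V_\tau>x\theta/\kappa\}$. Call a time $v\in(u,\tau\wedge N]$ *dangerous* if setting $\xi_v=1$ would give $V_v>x\theta/\kappa$. This is determined by $\mathcal H_{v-1}$ and $Z_v$, so it is independent of $\xi_v$. If $\xi_v=0$, then $V_v\le V_{v-1}/(1-q)\le2\theta/\kappa$. Hence $E_x$ occurs exactly when a dangerous time is retained, and at most one can be. Under either law, the conditional probability of $E_x$ is therefore $q$ times the expected number of dangerous times still to come.

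Let $u\le v<\tau$. Under $\mu$, given $O_1,\dots,O_v$, Doob's inequality bounds the probability of $E_x$ by $1/x$. So the expected number of later dangerous times is at most $1/(qx)$. Put $d=\lceil1/(\kappa qx)\rceil$. By Markov's inequality and (∗), under $\nu$ given $\mathcal H_v$ there are at least $d$ later dangerous times with probability at most $1-\kappa$. Restarting after every $d$ of them, we see that their expected total number is at most $d/\kappa$. Thus
$$\nu(E_x\mid\mathcal H_u)\le qd/\kappa\le2/(\kappa^2x).$$

Let $\Gamma=V_\tau/\theta$ on $\{\tau\le N\}\setminus E_{1/q}$, and $\Gamma=0$ elsewhere. Given $\mathcal H_u$, we have $\nu(\Gamma>0)\le1-\kappa$ and $\nu(\Gamma>y)\le2/(\kappa^3y)$ for all $y\ge1$. (The latter is trivial for $y<2/\kappa$ and for $y>1/(\kappa q)$.) Consequently
$$\mathbb E_\nu[\Gamma^\alpha\mid\mathcal H_u]\le1-\kappa+\frac{2\alpha}{\kappa^3(1-\alpha)}\le1 .$$
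The induction hypothesis at time $\tau$ now gives
$$\nu(A\mid\mathcal H_u)\le\frac{2q}{\kappa^2}+\Big(\frac\theta\kappa\Big)^\alpha+(1-\kappa)\frac{2q}{\kappa^3},$$
which is (6). □

We now select a large part of the thinned sample that is dominated by an i.i.d. sample. The selection does not depend on the loss class.

**Lemma 6.** *Let $X$ be as in Lemma 5 with $q=\eta^4$. Let $D=\lceil t/q\rceil$ and $n'=Dh$ for an integer $h\ge1$. There are a random set $I\subset\{1,\dots,n'\}$ and an event $\Omega$ of probability at least $1-2e^{-t}$ with the following properties.*

*(a) For every $g$ with values in $[0,1]$ and every $u\ge t$,*
$$\mathbb P\Big(\Omega\cap\Big\{\sum_{i\le n',\,i\notin I}g(X_i)>C\eta n'Pg+Ku\Big\}\Big)\le4e^{-u}.$$

*(b) For every finite class $G$ of functions with values in $[0,1]$, with probability at least $1-3e^{-t}$,*
$$\sup_{g\in G}\sum_{i\in I}g(X_i)\le K\,\mathbb E\sup_{g\in G}\sum_{i\le n'}g(W_i)+t .$$

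*Proof.* Write $X_i^j=(X_i,\dots,X_j)$. Let $p(\cdot)$ be the probability of a word, equal to 1 for the empty word. Put
$$L(i,s,j)=\frac{p(X_i^j)}{p(X_i^s)\,p(X_{s+1}^j)},\qquad\Lambda=q^{-1/\alpha}\le K.$$
Divide $\{1,\dots,n'\}$ into $D$ *segments* of length $h$. For a segment with last index $e$, make these definitions.

* The segment is *rejected* if $L(1,e-h,e)>\Lambda$.
* An index $i$ in it *passes* if $L(i,i,e)\le\Lambda^3$.
* An index $s$ in it is a *good cut* if $\Lambda^{-1}\le L(i,s,e)\le\Lambda$ for all $i\le s$ in the segment. Otherwise it is a *bad cut*. Note that $e$ is a good cut.

Let $I$ consist of the passing indices of the segments that are not rejected.

*Proof of (b).* Given the earlier segments, a segment equals a word $w$ and is not rejected with probability at most $\Lambda p(w)$. By Lemma 3, except with probability $e^{-t}$, the unrejected segments occur among $N_1=\lceil16\Lambda D\rceil$ independent copies of $X_1^h$.

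Whether an index passes depends only on its own segment. Read each independent copy backwards. Given the letters already read, the next letter equals $z$ and passes with probability at most $\Lambda^3P(z)$. By Lemma 3 again, except with probability $e^{-t}$, the passing letters occur among $N_2=\lceil16\Lambda^3N_1h\rceil\le Kn'$ i.i.d. variables $W_i$.

The variable $U=\sup_{g\in G}\sum_{i\le N_2}g(W_i)$ is self-bounding, so $\log\mathbb E\exp U\le2\,\mathbb EU$ by [17, Theorem 6.12]. Markov's inequality and subadditivity in the sample size give (b).

*The event $\Omega$.* By (5), a set of future words of probability at most $1/\Lambda$ has conditional probability at most $Cq$. For a fixed past, the words causing rejection form such a set. So each segment is rejected with conditional probability at most $Cq$. Since $qD\le2t$, the exponential Markov inequality shows that at most $Ct$ segments are rejected, except with probability $e^{-t}$.

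Now fix $s$, and compare the law of its segment with the product of the laws of the two parts separated by $s$. Split the event $\{\min_iL(i,s,e)<1/\Lambda\}$ into disjoint cylinders according to the largest offending $i$ and the word $X_i^e$. On each cylinder the true probability is at most $1/\Lambda$ times the product probability. So this event has probability at most $1/\Lambda\le q$. In the same way, $\{\max_iL(i,s,e)>\Lambda\}$ has *product* probability at most $1/\Lambda$. Applying (5) to its sections and then Jensen's inequality, we bound its true probability by $Cq$.

The fraction of bad cuts in a segment is thus a function of that segment with mean at most $Cq$. By (4), applied to the sequence of segments, there are at most $Cht\le Cqn'$ bad cuts, except with probability $e^{-t}$. Let $\Omega$ be the event that this bound and the bound on rejected segments both hold.

*Proof of (a).* Assume $Pg>0$. Cover $\{1,\dots,n'\}$ by $N=\lceil n'/\ell\rceil\le n'Pg+1$ consecutive *blocks* of length $\ell=\lceil1/Pg\rceil$. Call $i$ *irregular* if $L(i,i,j)>\Lambda$ for some $j\in[i,i+2\ell]$. For a fixed value of $X_i$, splitting at the first such $j$ shows that the corresponding set of future words has probability at most $1/\Lambda$. Hence
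$$\mathbb P(i\text{ is irregular}\mid X_i)\le Cq.\tag{7}$$
Call a block *exceptional* if at least one of the following holds:

1. it meets a rejected segment;
2. the next block lies in $\{1,\dots,n'\}$ and consists of bad cuts;
3. the sum of $g(X_i)$ over its irregular indices exceeds $\eta^2$.

On $\Omega$, at most $Ct(h/\ell+2)+Cqn'/\ell\le C(qN+t)$ blocks satisfy 1 or 2. By (7), condition 3 has probability at most $Cq\ell Pg/\eta^2\le C\eta^2$, and it depends on three consecutive blocks. Split the blocks by their index modulo 3 and apply (4) to each sequence of triples. On $\Omega$, except with probability $3e^{-u}$, there are then at most $C(\eta^2N+u)$ exceptional blocks. By (3) with $x=\eta$, except with a further probability $e^{-u}$, the sum of $g$ over them is at most $C\eta N+Ku$.

Finally, let $i\le n'$ lie in a block that is not exceptional, and suppose $i$ is not irregular. There is a good cut in $[i,i+2\ell]$, either in the next block or at $n'$. The first good cut $s\ge i$ lies in the segment of $i$, because the end $e$ of that segment is good. Then
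$$L(i,i,e)=L(i,i,s)\,\frac{L(i,s,e)}{L(i+1,s,e)}\le\Lambda^3,$$
so $i\in I$. The blocks that are not exceptional therefore contribute at most $\eta^2N$ to the sum in (a). □

**Lemma 7.** *Assume (2). With probability at least $1-e^{-t}$, for all $f\in Q$,*
$$(1-\eta)R(f)\le R_{\rm emp}(f)+K\big(\mathcal R_m(Q)+Mt/m\big).$$

*Proof.* We use the reductions above, so $M=k=1$ and $m=n$. Let $q,D,X$ be as in Lemma 6, and put $S=n\mathcal R_n(Q)$. If $\eta^2qn<2D$, then $n\le Kt$ and the claim is trivial. Otherwise choose a multiple $n'$ of $D$ with
$$(1-2\eta)qn\le n'\le(1-\eta)qn.$$

*Step 1: a chain with nonnegative increments.* Apply Lemma 4 with $N=n'$. Truncate $f_1$ and the members of $T_j$ to $[0,1]$, and call the truncation of $f_1$ by $\bar f$. Then $|f-\bar f|\le\min(1,|f_2|)$, so
$$\sup_fn'P|f-\bar f|\le\mathbb E\sup_f\sum_{i\le n'}|f-\bar f|(W_i)\le C(S+1).\tag{8}$$

Choose $j_0$ with $t\le2^{j_0}<2t$. For $j\ge j_0$, let $\pi_j\in T_j$ be nearest to $\bar f$, and let $\epsilon_j$ be $\|\bar f-\pi_j\|_\infty$ rounded up to a multiple of $4^{-j}$. Put $b_{j_0-1}=0$ and
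$$b_j=\max(0,\pi_{j_0}-\epsilon_{j_0},\dots,\pi_j-\epsilon_j),\qquad g_j=b_j-b_{j-1}\ge0 .$$
We have $\bar f-2\epsilon_j\le b_j\le\bar f$. Hence $\|g_{j_0}\|_\infty\le1$ and $\|g_{j+1}\|_\infty\le2\epsilon_j$, which gives
$$\bar f=\sum_{j\ge j_0}g_j,\qquad\sum_{j\ge j_0}2^j\|g_j\|_\infty\le C(S+t).\tag{9}$$
As $f$ varies, there are at most $\prod_{i\le j}2^{2^i}(4^i+1)\le\exp(C2^j)$ possible functions $g_j$.

*Step 2: the thinned sample.* Apply Theorem 1 for the sequence $X$, and Lemma 6(a), to every nonzero $g_j/\|g_j\|_\infty$. Take a large constant multiple of $2^j$ as the confidence parameter. By a union bound, except with probability $Ce^{-t}$, for all $f$ and all $j\ge j_0$,
$$\sum_{i\in I}g_j(X_i)\ge(1-C\eta)n'Pg_j-K2^j\|g_j\|_\infty .$$
Sum over $j$ using (9). Next, Lemma 6(b) and (8) give $\sup_f\sum_{i\in I}|f-\bar f|(X_i)\le K(S+t)$, except with probability $3e^{-t}$. Use (8) once more to replace $P\bar f$ by $Pf$. Since $f\ge0$, we obtain for all $f\in Q$
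$$\sum_{i\le n'}f(X_i)\ge\sum_{i\in I}f(X_i)\ge(1-C_1\eta)n'Pf-K(S+t),\tag{10}$$
where $C_1$ depends only on $\delta$.

*Step 3: the original sample.* Put $\lambda=(1-C_1\eta)(1-2\eta)/(1+\eta)\ge1-C\eta$. Let $\hat f$ maximize $\lambda R-R_{\rm emp}$ over $Q$, chosen as a function of $Z$ alone.

By Chernoff's inequality, at least $n'$ of the first $n$ indices are retained, except with probability $e^{-\eta^2qn/2}\le e^{-t}$. Given $Z$, the same inequality shows that, except with probability $e^{-t}$,
$$\sum_{i\le n}\xi_i\hat f(Z_i)\le(1+\eta)qnR_{\rm emp}(\hat f)+t/\eta .$$
When at least $n'$ indices are retained, the left side is at least $\sum_{i\le n'}\hat f(X_i)$. Combining this with (10) and dividing by $(1+\eta)qn$, we get
$$\lambda R(\hat f)-R_{\rm emp}(\hat f)\le K(S+t)/n,$$
except with probability $Ce^{-t}$. □

Our main theorem follows by the usual reweighting argument [2].

**Theorem 2.** *For every $\delta<1/2$ there is $a=a(\delta)$ with the following property. Let $Z$ be stationary with $\phi(k)\le\delta$, let $m=\lfloor n/k\rfloor\ge1$, and let $Q$ be any countable class with values in $[0,M]$. For $0<\eta\le1/2$ and $t\ge1$, with probability at least $1-e^{-t}$,*
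$$(1-\eta)R(f)\le R_{\rm emp}(f)+\eta^{-a}\Big(r_m+\frac{Mt}m\Big)\qquad\text{for all }f\in Q.\tag{11}$$

*Proof.* Let $r=r_m+Mt/m$ and $s\ge r$. Put $w_f=s/\max(s,R(f))$ and $F=\{w_ff:f\in Q\}$. Splitting $Q$ according to the size of $R(f)$ gives
$$\mathcal R_m(F)\le\mathcal R_m(Q_s)+\sum_{j\ge1}4^{1-j}\mathcal R_m(Q_{4^js})\le5\sqrt{rs}.$$
Apply Lemma 7 to $F$ with $\eta/2$ in place of $\eta$. Let $K\ge1$ be the resulting constant, and choose $s=(20K/\eta)^2r$. With probability at least $1-e^{-t}$, for all $f\in Q$,
$$w_f\big[(1-\eta/2)R(f)-R_{\rm emp}(f)\big]\le K(5\sqrt{rs}+r)\le\eta s/2 .$$
The bracket is therefore at most $\frac\eta2(s+R(f))$, which proves (11). □

We can restate the result in the form used by Zou and Li. Let $\mathcal N(Q,u)$ be the supremum, over finite samples, of the covering number of $Q$ at radius $u$ in the normalized $l^1$ metric. It is at most each of the $l^p$ covering numbers used in [6].

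**Corollary 1.** *Assume (2) and put $\gamma=\eta^a/100$. For every $\varepsilon>0$,*
$$\mathbb P\big\{\exists f\in Q:\ R(f)-R_{\rm emp}(f)>\eta R(f)+\varepsilon\big\}\le6\,\mathcal N(Q,\gamma\varepsilon)\exp\Big(-\frac{\gamma m\varepsilon}M\Big).\tag{12}$$

*Proof.* Put $B=M\log(2\mathcal N(Q,u))/m$ and $\mathcal R=\mathcal R_m(Q_s)$. Given $W_1,\dots,W_m$, choose a $2u$-net inside $Q_s$ with at most $\mathcal N(Q,u)$ members. Apply the maximal inequality for finitely many Rademacher sums, together with $f^2\le Mf$ and the symmetrization bound $\mathbb E\sup_{Q_s}\frac1m\sum_if(W_i)\le s+2\mathcal R$. This yields
$$\mathcal R\le2u+\sqrt{2B(s+2\mathcal R)}.$$
So $\mathcal R\le7\sqrt{(u+B)s}$ for $s\ge u+B$, and therefore
$$r_m\le49\Big(u+\frac{M\log(2\mathcal N(Q,u))}m\Big).\tag{13}$$
Apply Theorem 2 with $u=\gamma\varepsilon$ and $t=\gamma m\varepsilon/M-\log(2\mathcal N(Q,u))$. If this $t$ is below 1, the right side of (12) exceeds 1. □

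## 4. The Bounds of Sample Error

Let $f_S$ minimize $R_{\rm emp}$ over $Q$, and let $R^*=\inf_{f\in Q}R(f)$. The sample error is $R(f_S)-R^*$.

**Theorem 3.** *Assume (2). After enlarging $a(\delta)$, with probability at least $1-e^{-t}$,*
$$R(f_S)-R^*\le\eta R^*+\eta^{-a}\Big(r_m+\frac{Mt}m\Big).$$

*Proof.* Fix $f_0\in Q$ with $R(f_0)\le R^*+M/m$. Use Theorem 2, the inequality $R_{\rm emp}(f_S)\le R_{\rm emp}(f_0)$, and Theorem 1 for $f_0$. With probability at least $1-2e^{-t}$,
$$(1-\eta)R(f_S)\le(1+\eta)R^*+K(r_m+Mt/m).$$
Since $(1+\eta)/(1-\eta)\le1+4\eta$, it remains to replace $\eta$ by $\eta/4$ and $t$ by $2t$. □

**Corollary 2.** *Assume (2). Let $Q$ be a class of indicator losses of VC dimension $d$, where $1\le d\le m$, and suppose $R^*=0$. With probability at least $1-e^{-t}$,*
$$R(f_S)\le C\,\frac{d\log(em/d)+t}{m}.$$

*Proof.* Haussler [18] proved $\mathcal N(Q,u)\le e(d+1)(2e/u)^d$ for $0<u\le1$. Use (13) with $u=d/m$, and Theorem 3 with $\eta=1/2$. □

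Thus every φ-mixing sequence, however slowly it mixes, satisfies the classical i.i.d. bound of order $(d\log(n/d)+t)/n$.

## 5. Final Remarks

**Remark 1.** The exponent in Theorem 2 of Zou and Li [6] is at most of order $n\varepsilon/(kM)$, and it is positive only if $\phi(k)$ is at most of order $\varepsilon/M$. So their lag $k$ must grow as $\varepsilon$ decreases. If $\phi(j)\asymp j^{-b}$, their bound gives nothing below $\varepsilon\asymp n^{-b/(b+1)}$. If $\phi(j)\asymp1/\log j$, it gives nothing below $\varepsilon\asymp1/\log n$. This is so even for functions of zero empirical risk. In (12) the lag is fixed, and Corollary 2 gives the rate $(\log n)/n$ in both cases.

**Remark 2.** Theorem 2 needs neither the control of a dependency matrix used in [7–9], nor the conditions on the class and the mixing rate used in [9–11]. Its complexity term is the i.i.d. one. Chen, Liang and Wang [19] recently obtained relative bounds for VC classes under Dobrushin's condition, which is a different hypothesis: it bounds the total influence of all other observations on each one.

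**Remark 3.** The threshold $1/2$ is optimal. Consider the stationary chain on $\{0,1\}$ that changes state with probability $n^{-2}$. It is φ-mixing and has $\phi(1)\le1/2$. For the single loss $f(z)=z$ we have $R(f)=1/2$ and $r_n\le1/n$, while $R_{\rm emp}(f)=0$ with probability at least $1/2-1/n$. So no finite $a$ works for $\delta=1/2$.

Nor can $\phi(k)$ be replaced by the β-mixing coefficient. If all $Z_i$ equal one Bernoulli variable of small mean $p$, then $\beta(1)\le2p$ and $R(f)=p$. Yet $R_{\rm emp}(f)=0$ with probability $1-p$, for every $n$.

**Remark 4.** The one-sided, relative form of (11) is necessary, even for Markov chains. Consider the stationary chain on $\{1,\dots,n^3\}$ that stays put with probability $1/4$ and otherwise resamples uniformly. It has $\phi(1)\le1/4$. Let $Q$ consist of the indicators of sets of at most $d=\lceil\sqrt n\rceil$ points. An i.i.d. sample of size $n$ has a repetition with probability at most $1/n$, so $r_n\le\mathcal R_n(Q)\le(d+1)/n$.

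Divide the time axis into windows of length $h=\lfloor\frac14\log_4n\rfloor$. Independently, each window contains no resampling with probability at least $n^{-1/4}$. So with probability tending to one, at least $d$ windows are constant. Then some $f\in Q$ has $R_{\rm emp}(f)\ge dh/n$ and $R(f)\le d/n^3$.

Hence (11) with $R$ and $R_{\rm emp}$ exchanged fails by a factor of order $\log n$. The class $\{1-f:f\in Q\}$ also has Rademacher complexity $O(d/n)$. It shows that (11) fails by the same factor if $\eta=0$ and $\eta^{-a}$ is replaced by a constant.

**Remark 5.** Applying (12) to $Q$ and to $\{M-f:f\in Q\}$ with $\eta=\varepsilon/(2M)$ gives a two-sided additive bound. For $0<\varepsilon\le M$ and $\gamma=(\varepsilon/2M)^a/100$,
$$\mathbb P\Big\{\sup_{f\in Q}|R(f)-R_{\rm emp}(f)|>\varepsilon\Big\}\le12\,\mathcal N(Q,\gamma\varepsilon/2)\exp\Big(-\frac{\gamma m\varepsilon}{2M}\Big).$$
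For VC classes the required sample size is thus polynomial in $1/\varepsilon$, at every mixing rate. We have not optimized the exponent $a(\delta)$. For rapidly mixing sequences, the known additive bounds [4, 7] have a better dependence on $\varepsilon$. It is for fixed $\eta$ that Theorem 2 matches the i.i.d. bound (1) up to constants.
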